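# The Limits of Distributed Mean Estimation with Independent Random Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Mean Estimation (DME) asks a receiver to average vectors that several senders have compressed. Leading techniques, such as DRIVE and EDEN, let each sender apply its own random rotation before quantizing.

How accurate can this design be when the vectors are correlated, as gradients are? The question ranges over all vector quantizers and all ways of decoding the messages jointly.

We answer it exactly in high dimension. For any number of senders, any bit budgets, and any nonsingular Gram matrix of the inputs, the optimal error is the Gaussian Berger–Tung value. The reason is that independently rotated compressors, with no assumption on their structure, act like additive Gaussian noise whose levels solve an explicit finite-dimensional minimization. This also gives the exact error of the best receiver for EDEN, under heterogeneous budgets and packet loss.

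## 1. Introduction

DME is the task of averaging $n$ vectors in $\mathbb R^d$ held by different senders, each of which may send the receiver only a few bits per coordinate. Federated learning performs it in every round, on gradients with millions of coordinates.

Suresh et al. (2017) showed that a random rotation before quantization lowers the error. DRIVE and EDEN (Vargaftik et al., 2021; 2022) give each sender an independent rotation. EDEN applies a scalar quantizer $\mathcal Q$ to the rotated coordinates, and its receiver decodes each message separately and averages. If a fraction $p$ of the coordinates arrives, its normalized error per vector is asymptotically at most
$$\frac{1}{p\,\mathbb E[\mathcal Q(z)^2]}-1,\qquad z\sim\mathcal N(0,1).\tag{1}$$
Random spherical codes and rotated simplex codes (Isik et al., 2023) also have the form "rotate independently, then compress". So does any scheme whose codebooks are independent across senders and rotation invariant in law.

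The guarantee (1) ignores the angles between the vectors. Other works exploit similar inputs through lattices, side information, correlated rounding or joint decoding (Davies et al., 2021; Mayekar et al., 2021; Suresh et al., 2022; Jiang et al., 2023; Vardhan & Mazumdar, 2026). They leave open two basic questions about EDEN's design. What is the best receiver for its messages? What is the best that any compressor can do after the rotation?

For Gaussian inputs, DME is a multiterminal source coding problem, and the standard scheme is to quantize and bin (Berger, 1978; Tung, 1978). Its Gaussian version is optimal in special cases (Oohama, 2005; Wagner et al., 2008; Wang et al., 2010). In general it is not, because lattice codes aligned across senders can beat it (Krithivasan & Pradhan, 2009). Hence no lower bound that applies to all codes can show it optimal for every covariance.

In this work, we answer both questions.

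- **The optimal error.** Among independently rotated schemes, Gaussian quantize-and-bin is optimal for every number of senders, all budgets, and every nonsingular Gram matrix (Theorem 2.1).
- **An information formula.** A compressor affects the joint information in the messages only through a function of one variable, which we call its profile (Theorem 2.2).
- **The optimal receiver.** The profiles determine the exact worst-case error of the best receiver (Theorem 3.1). For EDEN, (1) turns out to be one endpoint of a curve of effective noise levels (Corollary 4.1).

Statistical physics predicts formulas of this type for randomly rotated systems (Kabashima, 2008; Reeves, 2017). The published proofs we know of treat coordinatewise models, with Gaussian matrices (Barbier et al., 2019) or at high temperature (Li et al., 2022). A lower bound must cover every code, so our proof assumes no product structure, smoothness or concentration of the compressors. Appendix A discusses related results and the origins of our tools.

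## 2. Independently Rotated Compression

We first define the model and state the optimal error, and then present the formula behind it.

### 2.1 Preliminaries

The number of senders $n$ is fixed, and $d\to\infty$ through even values. For a vector $v\ne0$, let $\bar v=v/\|v\|$. A subscript $c$ on a matrix selects column $c$.

**Inputs.** Fix norms $r=(r_1,\dots,r_n)$ with $r_c>0$, and a matrix $\Sigma\succ0$ with unit diagonal. We consider all deterministic inputs with $\|x_c\|=r_c$ whose directions $\bar x=(\bar x_1,\dots,\bar x_n)\in\mathbb R^{d\times n}$ satisfy
$$\|\bar x^T\bar x-\Sigma\|\le d^{-1/3}.$$
The $\mathit{NMSE}$ of a scheme is its mean squared error divided by $\frac1n\sum_c r_c^2$, in the worst case over these inputs. Equivalently, it is the worst-case squared error in estimating $\bar xw$, where $w=r/(\sqrt n\|r\|)$. Schemes may be biased and may be tailored to $r$ and $\Sigma$.

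**Senders.** A *compressor* with budget $b_c$ is any Markov kernel $Q_c$ from the unit sphere to a set of at most $2^{b_cd+o(d)}$ messages. The kernels may be chosen using shared randomness, even jointly across senders, provided it is independent of the inputs and rotations. We write $Q$ for all this randomness.

Sender $c$ has a uniformly random orthogonal matrix $R_c$, independent of the others, and sends
$$M_c\sim Q_c(\cdot\mid R_c\bar x_c).$$
It may append $o(d)$ *auxiliary bits*, computed in any way from what it knows. EDEN's scale is an example.

**Receiver.** The receiver sees $R=(R_c)$, $Q$, $M=(M_c)$ and the auxiliary bits, and outputs any function of them.

### 2.2 The Optimal NMSE

Throughout, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is nonnegative. It describes the Gaussian experiment
$$\xi\sim\mathcal N(0,\Sigma),\qquad \zeta_c=\sqrt{\lambda_c}\,\xi_c+z_c,\tag{2}$$
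with independent standard normal $z_c$. Its error covariance is $\operatorname{Cov}(\xi\mid\zeta)=(\Sigma^{-1}+\Lambda)^{-1}$.

Let $\Lambda_{-S}$ be $\Lambda$ with the entries in $S$ set to zero. The Gaussian Berger–Tung set $\mathcal B(\Sigma)$ consists of all $\Lambda$ with
$$\frac12\log_2\frac{\det(I+\Sigma\Lambda)}{\det(I+\Sigma\Lambda_{-S})}\le\sum_{c\in S}b_c\qquad\text{for all }S\subseteq\{1,\dots,n\}.$$
Our main result is proved in Appendix C.

**Theorem 2.1.** *Every independently rotated scheme with budgets $b_1,\dots,b_n$ satisfies*
$$\liminf_{d\to\infty}\mathit{NMSE}\ \ge\ \min_{\Lambda\in\mathcal B(\Sigma)}w^T(\Sigma^{-1}+\Lambda)^{-1}w,$$
*and some such scheme attains this value.*

**Example 1.** For orthogonal inputs, the constraints read $\lambda_c\le4^{b_c}-1$, and the optimum is $\sum_cw_c^24^{-b_c}$.

**Example 2.** Take two senders with equal norms, budget $b$ each, and $\Sigma_{12}=-1+t$. The constraints force $\lambda_c\le16^b$, so the optimum is at least $w^T\Sigma w/(1+16^bt)$. As $t\to0$, no independently rotated scheme improves on the output $0$. For Gaussian inputs, aligned lattices achieve $2\cdot4^{-b}$ times the error of that output (Krithivasan & Pradhan, 2009). Thus the independence of the rotations has a real cost, and cannot be dropped from the theorem.

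### 2.3 A Compressor's Profile

We measure a compressor by how much it tells a receiver that already knows part of the vector. For $k\in(0,1]$, let $X=V+E$, where $V\sim\mathcal N(0,(1-k)I_d)$ and $E\sim\mathcal N(0,kI_d)$ are independent, and let $M_c\sim Q_c(\cdot\mid\bar X)$. The compressor is *stable*, with *profile* $f_c$, if for every $k$,
$$\frac2d\ln\frac{Q_c(M_c\mid\bar X)}{\Pr(M_c\mid V,Q)}\to f_c(k)\quad\text{in probability.}$$
This is a property of one sender alone. Define
$$W_c(\lambda)=\sup_{0<k\le1}\big[f_c(k)-\ln(1+\lambda k)\big],\qquad
\Phi_K(\Lambda)=\ln\det(I+K\Lambda)+\sum_cW_c(\lambda_c).\tag{3}$$
A Gaussian channel of precision $\lambda$ has profile $\ln(1+\lambda k)$. So $W_c(\lambda)$ is the information in the message that such a channel cannot account for.

**Theorem 2.2.** *Let $X\in\mathbb R^{d\times n}$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, and give column $c$ to sender $c$. For stable compressors,*
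$$\lim_{d\to\infty}\frac2d\,I(X;M\mid R,Q)=\min_\Lambda\Phi_\Sigma(\Lambda).$$

Appendix B proves a stronger version that needs no stability. There the profiles are random subsequential limits, and the formula holds almost surely.

The formula explains Theorem 2.1. Since $0\le f_c\le2b_c\ln2$, we also have $0\le W_c\le2b_c\ln2$. A minimizer $\Lambda$ of $\Phi_K$ is at least as good as $\Lambda_{-S}$, so
$$\ln\frac{\det(I+K\Lambda)}{\det(I+K\Lambda_{-S})}\le\sum_{c\in S}\big(W_c(0)-W_c(\lambda_c)\big)\le2\ln2\sum_{c\in S}b_c.\tag{4}$$
That is, every minimizer lies in $\mathcal B(K)$.

The idea behind the formula is as follows. Integration by parts over each sender's rotation shows that the messages can change only the *diagonal* of the receiver's $n\times n$ precision matrix. This gives a first-order differential equation for the information as a function of the covariance. On suitable surfaces it becomes a transport equation, which lets us remove the senders one at a time.

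## 3. The Optimal Receiver

We now fix the compressors and optimize only the receiver and the auxiliary bits. The proof is in Appendix D.

**Theorem 3.1.** *For stable compressors, $\Phi_\Sigma$ has an entrywise greatest minimizer $\Lambda^*$. The smallest achievable limiting $\mathit{NMSE}$ is*
$$w^T(\Sigma^{-1}+\Lambda^*)^{-1}w.$$

The theorem concerns worst-case deterministic inputs and the senders' unmodified messages. It also holds at phase transitions, where $\Phi_\Sigma$ has several minimizers.

## 4. EDEN under Heterogeneity and Loss

Suppose a fraction $p_j$ of a sender's rotated coordinates is quantized with a finite interval set $\mathcal I_j$, $|\mathcal I_j|\ge2$, and reaches the receiver, where $0<\sum_jp_j\le1$. This covers EDEN's fractional budgets, sparsification after the rotation, and oblivious packet loss. Lossless entropy coding changes nothing.

For independent standard normal $v,z$, let $J_j$ be the interval of $\mathcal I_j$ containing $\sqrt{1-k}\,v+\sqrt k\,z$. Put
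$$\rho(k)=\sum_jp_j\,\mathbb E\big[\mathbb E[z\mid J_j,v]^2\big],\qquad \nu(k)=k\Big(\frac1{\rho(k)}-1\Big).$$
For a single interval set, $\nu(1)$ is exactly (1). Senders may have different functions $\nu_c$. Appendix E proves the following.

**Corollary 4.1.** *EDEN's compressor is stable, with profile $f(k)=2\sum_jp_jH(J_j\mid v)$, and $\nu$ is nondecreasing. In Theorem 3.1,*
$$1/\lambda_c^*=\nu_c(k_c),\qquad k_c=\operatorname{Var}\big(\xi_c\mid(\zeta_i)_{i\ne c}\big),$$
*where $(\xi,\zeta)$ is the experiment (2) with $\Lambda=\Lambda^*$.*

So a sender's quantization noise shrinks as the other senders reveal more about its vector.

**Example 3.** Let the norms and compressors be equal, and let all pairwise correlations be $1-t$, with $0<t<1$. By symmetry $\Lambda^*=\lambda I$, and the best receiver has
$$n\cdot\mathit{NMSE}\to\Big(\frac1{t+n(1-t)}+\lambda\Big)^{-1}.$$
As $n$ grows, $k_c\to t$ and this tends to $\nu(t)$. With one bit and no loss, EDEN's own guarantee is $\nu(1)=\pi/2-1\approx0.571$ for every $t$. The best receiver attains $\nu(t)\approx1.39\sqrt t$ for small $t$.

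## 5. Conclusions

We determined the optimal error of independently rotated DME, and the error of the best receiver for any stable compressors. Both follow from one formula that replaces arbitrary compressors by Gaussian channels.

The results are asymptotic in $d$, for fixed $n$ and nonsingular $\Sigma$, and give no convergence rate. They use uniform rotations, as EDEN's analysis does, and do not cover the Hadamard transforms of its implementation. Our receivers are not computationally efficient. Extending the formula to structured rotations and attaining it efficiently remain open.

## A. Related Formulas and Methods

The closest antecedent of Theorem 2.2 is due to Reeves (2017). He proposed that information in tree networks with random orthogonal matrices is additive after a transform of each component's response to Gaussian side information, and he proved this for Gaussian networks. Our profile is a reparametrization of that response. Çakmak et al. (2026) treat non-separable multiuser systems with the non-rigorous replica method. Kipnis & Reeves (2021) prove that one particular compressor, the random spherical code, is close to Gaussian noise.

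Deriving a differential equation for a limiting free energy follows Mourrat (2021). The use of monotonicity in Lemma B.7 is related to arguments of Barbier & Macris (2019) and Chen (2022). Using Gaussian side information to concentrate overlaps is standard in that literature. Lemma B.4 is a Schwinger–Dyson identity, a standard tool of random matrix theory. The achievability half of Theorem 2.1 is the classical Berger–Tung argument.

We use two published identities. Let $U$ be a random vector with finite fourth moment, observed through Gaussian noise with precision matrix $T$, and let $\mathrm{Cov}$ be its posterior covariance. Then
$$\frac{d}{dt}I=\tfrac12\,\mathbb E\operatorname{tr}(\dot T\,\mathrm{Cov}),\qquad
\frac{d}{dt}\,\mathbb E\,\mathrm{Cov}=-\mathbb E[\mathrm{Cov}\,\dot T\,\mathrm{Cov}],\tag{5}$$
where $I$ is the mutual information (Guo et al., 2005; Payaró & Palomar, 2009). Both also hold conditionally on other observations.

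## B. The Information Formula

Section B.1 states and proves the general theorem. Section B.2 proves the lemmas it uses. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

### B.1 Theorem proof

**Side information.** In this appendix $\Sigma$ varies. Let $\mathcal D$ be the set of pairs $\theta=(K,\Sigma)$ with $0\prec K\preceq\Sigma$ and $\Sigma_{cc}=1$. Let $\mathcal D^\circ$ be its interior, where $K\prec\Sigma$, and write $P=K^{-1}$.

In the model $\theta$ we have $X=V+E$, where $V$ and $E$ are independent, with i.i.d. rows $\mathcal N(0,\Sigma-K)$ and $\mathcal N(0,K)$. The receiver observes $\mathcal O=(V,R,Q,M)$. Knowing $V$ is equivalent to observing each row of $X$ with Gaussian precision $P-\Sigma^{-1}$. Put
$$\widehat X=\mathbb E[X\mid\mathcal O],\qquad C_d=\tfrac1d(X-\widehat X)^T(X-\widehat X).$$
A sequence $\theta_d$ is *regular* if it converges to a point of $\mathcal D^\circ$ and the $nd\times nd$ posterior covariance satisfies $\mathbb E\|\operatorname{Cov}(X\mid\mathcal O)\|_F^2=o(d^2)$.

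**Coupling the models.** Take independent standard Gaussian $G,Z\in\mathbb R^{d\times n}$ and independent uniform orthogonal matrices $R^0_c$. Set
$$X=G\Sigma^{1/2},\quad E=X\Sigma^{-1}K+Z(K-K\Sigma^{-1}K)^{1/2},\quad V=X-E,\quad R_c=R_c^0O_c,\tag{6}$$
where
$$O_c=I-\frac{(\bar X_c+\bar G_c)(\bar X_c+\bar G_c)^T}{1+\langle\bar X_c,\bar G_c\rangle}+2\bar G_c\bar X_c^T$$
is the plane rotation taking $\bar X_c$ to $\bar G_c$. This has the correct law for each $\theta$. Moreover, $R_c\bar X_c=R_c^0\bar G_c$ does not depend on $\theta$, so one draw of $M$ serves all models.

For $u\in\mathbb R^{d\times n}$, let $e$ have columns $e_c=R_c^Tu_c-V_c$, and put
$$H(u,\theta)=\tfrac1d\operatorname{tr}(Pe^Te)+\ln\det K,$$
$$F_d(\theta)=\frac2d\ln\frac{\prod_cQ_c(M_c\mid R_c^0\bar G_c)}{\int_{\max_c\|u_c\|^2\le2d}\prod_cQ_c(M_c\mid\bar u_c)\,(2\pi)^{-nd/2}\exp(-\frac d2H(u,\theta))\,du}.$$
Without the restriction on $u$, the denominator would be $\Pr(M\mid V,R,Q)$, and the logarithm would be the information density $\iota$.

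Let $F_d^m$ be the same function for the first $m$ senders, and let $f_{c,d}(k)$ be the same function for sender $c$ alone. Each is built from the corresponding columns of $G$ and $Z$.

**Theorem B.1.** *For arbitrary compressors, every sequence of dimensions has a subsequence along which $(F_d,f_{1,d},\dots,f_{n,d})$ converges in law, locally uniformly, to some $(F,f_1,\dots,f_n)$. Define $\Phi_K$ from these $f_c$ by (3), and let $\mathcal M(K)$ be its set of minimizers. Then:*

1. *Almost surely, $0\le f_c\le2b_c\ln2$ and $F(K,\Sigma)=\min_\Lambda\Phi_K(\Lambda)$ on $\mathcal D$.*
2. *If $\theta_d\to(K,\Sigma)$ is regular, every joint limit $C$ of $C_d$ lies almost surely in the convex hull of $\{(P+\Lambda)^{-1}:\Lambda\in\mathcal M(K)\}$.*

We need one definition. Let $\mathcal K_m$ be the set of $m\times m$ matrices $K\succ0$ with all $K_{cc}<1$. A locally Lipschitz function $L$ on $\mathcal K_m$ is *admissible* if, on a set of full measure, it is differentiable with
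$$\nabla L(K)=\Lambda(K)\big(I+K\Lambda(K)\big)^{-1},\tag{7}$$
where $\Lambda(K)$ is nonnegative and diagonal, and $K'\preceq K$ implies $\Lambda(K')\succeq\Lambda(K)$ on that set. The right side of (7) equals $P-P(P+\Lambda)^{-1}P$. It is the gradient of $\ln\det(I+K\Lambda)$ with $\Lambda$ held fixed.

*Proof of Theorem B.1.* By Lemma B.2, all the $F_d^m$ and $f_{c,d}$ converge jointly along a subsequence, and the limits $f_c$ obey the stated bounds. By Lemma B.6, the limit of $F_d^m$ is an admissible function $L_m(K)$ in the interior, and each $f_c$ is admissible.

For block-diagonal $\theta$, the integral defining $F_d^m$ factorizes. Hence
$$L_m(K_0\oplus k)=L_{m-1}(K_0)+f_m(k).$$
Let $K^\lambda$ be the upper left $(m-1)\times(m-1)$ block of $K-\lambda K_mK_m^T/(1+\lambda K_{mm})$. The Schur complement formula gives
$$\det\big(I+K(\Lambda_0\oplus\lambda)\big)=(1+\lambda K_{mm})\det(I+K^\lambda\Lambda_0).\tag{8}$$

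We now induct on $m$. Lemma B.7 and (8) give $L_m(K)=\min\Phi_K$, for the first $m$ senders, at almost every $K$. The minimizers are locally bounded, since the $W_c$ are bounded and continuous. So both sides are continuous, and equality holds everywhere. Continuity of $F$ extends it to $\mathcal D$, which proves part 1.

For part 2, Lemmas B.2 and B.5 show that $P-PCP$ is a supergradient of $\min_\Lambda\Phi_K(\Lambda)$ at $K$. The supergradients of a minimum over a compact smooth family form the convex hull of the gradients of the minimizing members. Here those gradients are $P-P(P+\Lambda)^{-1}P$ with $\Lambda\in\mathcal M(K)$. ∎

*Proof of Theorem 2.2.* For stable compressors, every subsequence has the same deterministic limit. Take $K=\Sigma$, so that $V=0$. The exponential moment bounds in the proof of Lemma B.2 make $\iota/d$ uniformly integrable. ∎

### B.2 Proofs of the lemmas

**Lemma B.2.**

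1. *Outside an event of probability $o(1)$, the $F_d$ are locally equicontinuous on $\mathcal D$, and their Hessians are locally bounded above on $\mathcal D^\circ$, uniformly in $d$.*
2. *For each $\theta$, $F_d(\theta)=2\iota/d+o(1)$ and $-o(1)\le F_d(\theta)\le2\ln2\sum_cb_c+o(1)$.*
3. *Replacing $Z$ by any standard Gaussian $Z'$ that is independent of $(G,R^0,Q,M)$ changes $F_d(\theta)$ by $o(1)$.*

*Consequently $(F_d)$ is tight. If $F_d\to F$ in law and $\theta_d\to\theta\in\mathcal D^\circ$, every joint limit of $\nabla F_d(\theta_d)$ is a supergradient of $F$ at $\theta$.*

*Proof.* Work on the event $\|\frac1d[G\ Z]^T[G\ Z]-I\|\le\frac12$, and set $F_d=0$ outside it. Since $(\Sigma^{1/2})_{cc}>0$, the denominator in $O_c$ is bounded below on this event, locally uniformly in $\theta$.

Thus, for $\|u_c\|^2\le2d$, the functions $H(u,\cdot)$ are locally equicontinuous, and their first two derivatives are locally bounded on $\mathcal D^\circ$. The function $F_d$ inherits their modulus of continuity. Writing $\langle\cdot\rangle$ for the average under the restricted posterior,
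$$\nabla F_d=\langle\nabla H\rangle,\qquad\nabla^2F_d=\langle\nabla^2H\rangle-\tfrac d2\operatorname{Cov}(\nabla H).$$
This proves part 1.

The restricted region has expected posterior mass $\Pr(\max_c\|X_c\|^2\le2d)\to1$. Also, $\mathbb E\exp(-\iota)\le1$, and $\mathbb E\exp(\iota)$ is at most the number of message tuples. This proves part 2.

On the ball $\|Z\|_F^2\le2nd$, the expression defining $F_d(\theta)$ is $O(d^{-1/2})$-Lipschitz in $Z$, because $H$ is. By Gaussian concentration, it is within $o(1)$ of a quantity that does not depend on $Z$. This proves part 3.

Tightness follows from Arzelà–Ascoli. The supergradient claim follows by passing to the limit in the Taylor upper bound for $F_d$ at $\theta_d$. ∎

A *replica* is a fresh draw from the conditional law of $E$ given $\mathcal O$.

**Lemma B.3.**

1. *Along a path with $\Sigma$ fixed and $\dot P\succeq\kappa I$, $\kappa>0$, we have $\int\mathbb E\|\operatorname{Cov}(X\mid\mathcal O)\|_F^2\,dt\le nd/\kappa$.*
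2. *Along a regular sequence, $\langle X_c-\widehat X_c,\,y\rangle=o(d)$ for every $y$ with $\|y\|=O(\sqrt d)$ that is conditionally independent of $X$ given $\mathcal O$.*
3. *Along a regular sequence, $C_d\preceq K+o(1)$. Moreover, any two distinct members $e,e'$ of a family consisting of $E$ and replicas satisfy*
$$\tfrac1de^Te=K+o(1),\qquad\tfrac1de^TV=o(1),\qquad\tfrac1de^Te'=K-C_d+o(1).\tag{9}$$

*Proof.* For part 1, integrate the trace of the second identity in (5), and use $\mathbb E\operatorname{tr}\mathrm{Cov}\le nd$.

In part 2, the inner product has conditional second moment at most $\|\mathrm{Cov}\|_F\|y\|^2=o(d^2)$.

The first two claims in (9) hold because $(V,e)$ has the law of $(V,E)$. Let $\mu=\widehat X-V$. Part 2 gives $e^Te'/d=\mu^T\mu/d+o(1)$ and $E^TE/d=\mu^T\mu/d+C_d+o(1)$, which imply the rest. ∎

The next lemma is where the independence of the rotations is decisive.

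**Lemma B.4.** *Along a regular sequence, $(P+\Lambda_d)C_d=I+o(1)$ for a real diagonal $\Lambda_d=O(1)$. Every limit of $C_d$ has the form $(P+\Lambda)^{-1}$, with $0\le\lambda_c\le1/(\delta K_{cc})$ for a constant $\delta>0$ that depends only on the budgets.*

*Proof.* Given $(V,R,Q)$, the estimate $\widehat X$ takes $\exp(O(d))$ values. The vector $E_c$ falls in any fixed ball of radius $\sqrt{\delta K_{cc}d}$ with probability at most $(3\delta)^{d/2}$. So for small $\delta$, a union bound gives
$$(C_d)_{cc}\ge\delta K_{cc}\quad\text{with probability }1-o(1).\tag{10}$$

Fix $j\ne c$, and define
$$g(C)=C_{cj}(I-PC)_{cc}-C_{cc}(I-PC)_{cj}.$$
We show that $g(C_d)=o(1)$.

Let $e$ be a replica, and put $\Delta=E-e$ and $A=\Delta_j\Delta_c^T-\Delta_c\Delta_j^T$. Condition on $V$, $Q$, $M$, the rotations other than $R_c$, and all the rotated vectors $R_i(V_i+E_i)$ and $R_i(V_i+e_i)$. Then $R_c^T$ has a smooth density with respect to Haar measure,
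$$\pi\ \propto\ \frac{\exp(-\frac12\operatorname{tr}PE^TE)\,\exp(-\frac12\operatorname{tr}Pe^Te)}{\Pr(M\mid V,R,Q)}.$$

Let $\partial$ be the vector field that moves $R_c^T$ with velocity $AR_c^T$. Write it as $\sum_{p<q}A_{pq}\partial_{pq}$, where $\partial_{pq}$ generates rotations of the $(p,q)$ coordinate plane. Under $\partial_{pq}$, the vector $\Delta_j$ is fixed and $\Delta_c$ rotates. Therefore
$$\partial_{pq}A_{pq}=-\Delta_j[p]\Delta_c[p]-\Delta_j[q]\Delta_c[q],$$
and $\partial$ has divergence $-(d-1)\langle\Delta_j,\Delta_c\rangle$.

For a $d\times n$ matrix $y$, let $h(y)=\langle(yP)_c,\,A(V_c+y_c)\rangle$. Differentiating the density gives
$$\partial\ln\pi=-h(E)-h(e)+\mathbb E_{e'}h(e'),$$
where $e'$ is another replica. Integration by parts against a smooth test function $\psi$ now yields
$$\mathbb E[\partial\psi]=\mathbb E\Big[\psi\cdot\big(h(E)+h(e)-h(e')+(d-1)\langle\Delta_j,\Delta_c\rangle\big)\Big].\tag{11}$$

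By (9), up to $o(d)$ we have $E^T\Delta=dC_d$, $e^T\Delta=-dC_d$, and $e'^T\Delta=V^T\Delta=0$. Hence $h(e')=o(d^2)$, while both $h(E)$ and $h(e)$ equal
$$d^2\big[(PC_d)_{cj}(C_d)_{cc}-(PC_d)_{cc}(C_d)_{cj}\big]+o(d^2).$$
Also $\langle\Delta_j,\Delta_c\rangle=2d(C_d)_{cj}+o(d)$. So the factor multiplying $\psi$ in (11) is $2d^2(g(C_d)+o(1))$. The error vanishes in $L^1$ too, since every replica is marginally Gaussian.

Choose $\psi=\tanh g(\Delta^T\Delta/2d)$, which is $\tanh g(C_d)+o(1)$. Since $\|\partial(\Delta^T\Delta/2d)\|$ is at most a constant times $\|\Delta\|_F^4/d$, we have $\mathbb E|\partial\psi|=O(d)$. Dividing (11) by $d^2$ gives $\mathbb E[g(C_d)\tanh g(C_d)]\to0$, so $g(C_d)=o(1)$.

Set $(\Lambda_d)_{cc}=(I-PC_d)_{cc}/(C_d)_{cc}$. By (10), $\Lambda_d=O(1)$ and $I-PC_d=\Lambda_dC_d+o(1)$. A limit therefore satisfies $C=(P+\Lambda)^{-1}\succ0$. Then $C\preceq K$ gives $\Lambda\succeq0$. Finally, $C\succeq C\Lambda C$ gives $\lambda_c\le1/C_{cc}$. ∎

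**Lemma B.5.** *Along a regular sequence, $\nabla_KF_d=P-PC_dP+o(1)$ and $\nabla_\Sigma F_d=o(1)$.*

*Proof.* Let a dot denote the derivative in a fixed direction $(\dot K,\dot\Sigma)$, with $u$ fixed. We evaluate $\dot H$ when $e$ is a replica. This suffices, because $\dot F_d=\langle\dot H\rangle$ and $\dot H$ is bounded on the restricted region. We have
$$\dot H=\tfrac1d\operatorname{tr}(\dot Pe^Te)+\operatorname{tr}(P\dot K)+\tfrac2d\sum_c\langle(eP)_c,\dot e_c\rangle.$$
By (9), the first two terms sum to $o(1)$.

The matrix $A_c=\dot O_c^TO_c$ is antisymmetric and bounded, and it vanishes on the orthogonal complement of the columns of $G$. By definition, $\dot e_c=A_c(V_c+e_c)-\dot V_c$.

The direction $\bar X_c=O_c^T\bar G_c$ has derivative $A_c\bar X_c$. The derivative of $\ln\|X_c\|$ is $o(1)$, because $\dot\Sigma_{cc}=0$. Thus $A_cX_c=\dot X_c+o(\sqrt d)$, and
$$\dot e_c=\dot E_c+A_c(e_c-E_c)+o(\sqrt d).$$
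We compute the contribution of each of the first two terms.

In $\mathcal D^\circ$, the pair $(V,E)$ is an invertible linear transform of $(G,Z)$. So $\dot E=EB+VB'$ for deterministic matrices $B,B'$. Differentiating the covariance of $E$ gives $KB+B^TK=\dot K$. By (9), the contribution of $\dot E$ is
$$2\operatorname{tr}\big(P(K-C_d)B\big)+o(1)=\operatorname{tr}\big((P-PC_dP)\dot K\big)+o(1).$$

In $\langle(eP)_c,A_c(e_c-E_c)\rangle$, we may project both vectors onto the columns of $(V,E)$. By (9), $e$ projects to $E(I-PC_d)+o(\sqrt d)$. The two vectors therefore become $EP(I-C_dP)_c$ and $-EP(C_d)_c$. Lemma B.4 shows that they are parallel up to $o(\sqrt d)$. Since $A_c$ is antisymmetric, this inner product is $o(d)$. ∎

**Lemma B.6.** *If $F$ is a subsequential limit of $F_d$, then almost surely $F(K,\Sigma)=L(K)$ on $\mathcal D^\circ$ for an admissible $L$.*

*Proof.* Apply Lemma B.3(1) on the lines $P+tI$. It shows that $\mathbb E\|\mathrm{Cov}\|_F^2/d^2\to0$ in $L^1_{\rm loc}(\mathcal D^\circ)$. After passing to a further subsequence, almost every fixed $\theta$ is regular. By Lemma B.2, $F$ is locally semiconcave, hence locally Lipschitz. By Fubini's theorem, there is a deterministic set $\mathcal G$ of full measure whose points are regular and are almost surely points of differentiability of $F$.

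At $\theta\in\mathcal G$, Lemmas B.2, B.4 and B.5 give $\nabla_\Sigma F=0$ and $\nabla_KF=P-PCP$. Here $C=(P+\Lambda)^{-1}$ is the limit of $C_d$. For each $K\in\mathcal K_n$, the set of allowed $\Sigma$ is nonempty and convex. So $F(K,\Sigma)=L(K)$, and (7) holds almost everywhere with a locally bounded $\Lambda(K)$.

It remains to prove monotonicity. Take $(K,\Sigma),(K',\Sigma)\in\mathcal G$ with $K'\prec K$, and let $T=K'^{-1}-P$. In the first model, additionally reveal $Y=ET^{1/2}+N$, with fresh standard Gaussian $N$. Then $V'=\mathbb E[X\mid V,Y]$ is a sufficient statistic, and we obtain the second model. It has the form (6) with a different noise matrix $Z'$. By Lemma B.2(3), the functions built from $Z$ and $Z'$ converge jointly to the same $F$. So the two error matrices converge jointly to
$$C=(P+\Lambda(K))^{-1},\qquad C'=(P+T+\Lambda(K'))^{-1}.$$

Let $D=X-\widehat X$ be the error in the first model. The matrix $DT^{1/2}+N$ is known to the second receiver. For a fixed $n\times n$ matrix $\Gamma$, the matrix $D-(DT^{1/2}+N)\Gamma$ thus differs from the second model's error by a known matrix. Lemma B.3(2) makes that difference asymptotically orthogonal to the second error. Since $N$ is independent of $D$, we obtain
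$$C'\preceq(I-T^{1/2}\Gamma)^TC(I-T^{1/2}\Gamma)+\Gamma^T\Gamma.$$
Almost surely this holds for all rational $\Gamma$, hence for all $\Gamma$. The best $\Gamma$ makes the right side $(C^{-1}+T)^{-1}$. Therefore $\Lambda(K')\succeq\Lambda(K)$.

By Fubini's theorem, almost surely this inequality holds for almost every pair $K'\prec K$. Now let $K'\preceq K$ be Lebesgue points of $\Lambda$. Average the inequality over the operator-norm balls of radius $\varepsilon$ around $K'-2\varepsilon I$ and $K+2\varepsilon I$, and let $\varepsilon\to0$. This gives monotonicity on a set of full measure. ∎

The last lemma is deterministic.

**Lemma B.7.** *Let $L$ be admissible on $\mathcal K_m$, and let $f$ be bounded and admissible on $(0,1)$. Suppose $L(K_0\oplus k)=L_0(K_0)+f(k)$, where $L_0=0$ if $m=1$. Define $W$ from $f$ by (3). Then, for all $K$ and all $\lambda\ge0$,*
$$L(K)\le\ln(1+\lambda K_{mm})+L_0(K^\lambda)+W(\lambda).$$
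*For almost every $K$, equality holds at $\lambda=\lambda_m(K)$.*

*Proof.* Let $\phi(k)=f(k)-\ln(1+\lambda k)$. Admissibility of $f$ gives a nonincreasing function $\ell$ such that, almost everywhere,
$$\phi'(k)=\frac{\ell(k)-\lambda}{(1+\ell(k)k)(1+\lambda k)}.\tag{12}$$
Thus every $k$ with $\ell(k+)\le\lambda\le\ell(k-)$ maximizes $\phi$. Near every other $k$, the derivative $\phi'$ has constant sign and is bounded away from zero. This settles $m=1$, so assume $m\ge2$.

*A surface through $K$.* Let $K_0=K^\lambda$. Let $a$ consist of the first $m-1$ entries of $K_m/(1+\lambda K_{mm})$, and put $\bar\sigma=a^TK_0^{-1}a$. For $\beta\in[0,1]$ and $k>0$, write $s=1+\lambda k$ and $y=k/s$, and define
$$K(\beta,y)=\begin{pmatrix}K_0+\beta\lambda s\,aa^T&\sqrt\beta\,s\,a\\ \sqrt\beta\,s\,a^T&k\end{pmatrix},\qquad\Psi(\beta,y)=L(K(\beta,y))-\ln s.$$
Then $K=K(1,y_*)$, where $y_*$ corresponds to $k=K_{mm}$. At the other end,
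$$\Psi(0,y)=L_0(K_0)+\phi(k).$$

The Schur complement of the upper left block is $s(y-\beta\bar\sigma)/(1+\beta\lambda s\bar\sigma)$. The diagonal entries are nondecreasing in $\beta$ and $y$. So $y_*>\bar\sigma$, and for $0<\varepsilon<y_*-\bar\sigma$ the surface stays in $\mathcal K_m$ on the trapezoid
$$y_-(\beta):=y_*-\varepsilon-\bar\sigma(1-\beta)\ \le\ y\ \le\ y_*.$$
Also, $\partial K/\partial k$ is the outer square of $(\sqrt\beta\lambda a,1)$. Hence $K(\beta,y)$ increases with $y$ in the semidefinite order.

*A transport equation.* For a fixed $\Lambda=\Lambda_0\oplus\lambda_m$, equation (8) and the matrix determinant lemma give
$$\det(I+K(\beta,y)\Lambda)=s\,\det(I+K_0\Lambda_0)\,\big[1+(\lambda_m-\lambda)(y-\beta\sigma)\big],$$
where $\sigma=a^T\Lambda_0(I+K_0\Lambda_0)^{-1}a$. This number lies in $[0,\bar\sigma]$ and increases with $\Lambda_0$. So wherever (7) holds and $\beta>0$,
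$$\partial_y\Psi=\frac{\lambda_m-\lambda}{1+(\lambda_m-\lambda)(y-\beta\sigma)},\qquad\partial_\beta\Psi=-\sigma\,\partial_y\Psi,\tag{13}$$
with $\Lambda=\Lambda(K(\beta,y))$. By admissibility, the speed $\sigma$ is nonincreasing in $y$.

*An integral inequality.* We claim that, for every Lipschitz $\eta\ge0$,
$$\int_{y_*-\varepsilon}^{y_*}\eta(\Psi(1,y))\,dy\ \le\ \int_{y_*-\varepsilon-\bar\sigma}^{y_*}\eta(\Psi(0,y))\,dy.\tag{14}$$
For fixed $\lambda$ and $\beta>0$, the map $(K_0,a,y)\mapsto K(\beta,y)$ is a diffeomorphism onto its image. So for almost every $(K_0,a)$, almost every point of the trapezoid belongs to the full-measure set in the definition of admissibility. Both sides of (14) are continuous in $(K_0,a)$, so it suffices to treat this case.

Let $U=\eta\circ\Psi$. It is continuous, and locally Lipschitz for $\beta>0$. For almost every $\beta$, each set $\{y:\sigma>t\}$ is an initial interval $[y_-,y_t]$, up to a null set. Therefore
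$$\frac d{d\beta}\int_{y_-}^{y_*}U\,dy=-\bar\sigma\,U(\beta,y_-)-\int_{y_-}^{y_*}\sigma\,\partial_yU\,dy=-\int_0^{\bar\sigma}U(\beta,y_t)\,dt\le0.$$
This proves (14).

*The upper bound.* Take $\eta(t)=(t-L_0(K_0)-W(\lambda))_+$. The right side of (14) vanishes. Hence $\Psi(1,y_*)\le L_0(K_0)+W(\lambda)$, as claimed.

*Equality.* Suppose (7) holds at $K$, and take $\lambda=\lambda_m(K)$. By (13), $\partial_y\Psi(1,y_*)=0$. So on $[y_*-\varepsilon,y_*]$, the function $\Psi(1,\cdot)$ stays within some positive $h=o(\varepsilon)$ of $\Psi(1,y_*)$.

Choose $\eta\le1$ equal to $1$ within distance $h$ of this value, and equal to $0$ beyond distance $2h$. Put $\phi_*=\Psi(1,y_*)-L_0(K_0)$. Then (14) shows that $|\phi-\phi_*|\le2h$ on a set of $y$ of measure at least $\varepsilon$. The corresponding $k$ lie in a fixed compact subinterval of $(0,1)$.

Suppose $\phi_*<W(\lambda)$. Then no solution of $\phi=\phi_*$ is a maximizer. By the discussion after (12) and compactness, the set above has measure $O(h)=o(\varepsilon)$. This is a contradiction for small $\varepsilon$, so $\phi_*=W(\lambda)$. ∎

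## C. The Optimal NMSE

*Proof of the lower bound in Theorem 2.1.* Pass to a subsequence on which the $\mathit{NMSE}$ tends to its lower limit and Theorem B.1 applies. Projecting the output onto the ball of radius $\|w\|_1$ does not increase the error, so we may assume the loss is bounded.

Let $X$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, and use the inputs $x_c=r_c\bar X_c$. They are allowed with probability $1-o(1)$, and $\bar X_c-X_c/\sqrt d\to0$ in $L^2$. Writing $\Xi$ for the auxiliary bits, we get
$$\mathit{NMSE}\ge\tfrac1d\operatorname{mmse}(Xw\mid R,Q,M,\Xi)-o(1).$$

Next we trade $\Xi$ for Gaussian side information. Let $Y=\sqrt\gamma\,Xw+N$ for a fixed $\gamma>0$, and condition throughout on $(R,Q,M)$. The first identity in (5) and the chain rule give
$$\tfrac\gamma2\operatorname{mmse}(Xw\mid Y)\le I(X;Y)\le I(X;Y\mid\Xi)+H(\Xi)\le\tfrac\gamma2\operatorname{mmse}(Xw\mid\Xi)+o(d).$$

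Fix $\varepsilon\in(0,\frac12)$. By Lemma B.3(1), after passing to a further subsequence, there are $\varepsilon_d\in[\varepsilon,2\varepsilon]$ for which $((1-\varepsilon_d)\Sigma,\Sigma)$ is regular. Let $(K,\Sigma)$ be its limit. Choose $\gamma$ so that $\gamma ww^T\preceq\varepsilon\Sigma^{-1}$. Then $Y$ can be simulated from the side information $V$ of these models, and so $\mathit{NMSE}\ge\mathbb E[w^TC_dw]-o(1)$. Theorem B.1(2) and Fatou's lemma yield
$$\liminf_{d\to\infty}\mathit{NMSE}\ \ge\ \mathbb E\min_{\Lambda\in\mathcal M(K)}w^T(K^{-1}+\Lambda)^{-1}w.\tag{15}$$

By (4), $\mathcal M(K)\subseteq\mathcal B(K)$ almost surely. As $\varepsilon\to0$, we have $K\to\Sigma$. The sets $\mathcal B(K)$ stay bounded, and their limit points lie in $\mathcal B(\Sigma)$. The bound follows. ∎

*Proof of achievability.* Fix $\Lambda\in\mathcal B(\Sigma)$ and $\varepsilon>0$. Sender $c$ has $\lceil(1+\lambda_c)^{d/2}\rceil$ independent uniform unit codewords. Each carries an independent uniform label of $\lceil(b_c+\varepsilon)d\rceil$ bits. The sender transmits the label of the codeword nearest to $R_c\bar x_c$.

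Undo the rotations, and call the chosen codewords $y_c$. The volume of a spherical cap gives $\langle y_c,\bar x_c\rangle\to\sqrt{\lambda_c/(1+\lambda_c)}$. The component of $y_c$ orthogonal to $\bar x_c$ has a uniform direction, independently across senders. So the Gram matrix of $(\bar x,y)$ converges to the correlation matrix of $(\xi,\zeta)$ in (2).

Let $\Gamma$ be the correlation matrix of $\zeta$, so that $\det\Gamma=\det(I+\Sigma\Lambda)/\prod_c(1+\lambda_c)$. The receiver looks for a tuple of codewords with the received labels whose Gram matrix is within $\delta$ of $\Gamma$. The chosen tuple qualifies with probability $1-o(1)$.

Consider tuples that differ from the chosen one exactly on $S\ne\emptyset$. Given the chosen codewords, the others are independent and, with probability $1-o(1)$, have density at most $2$ relative to the uniform law. The Gram matrix of $m$ independent uniform unit vectors has density proportional to $\det(\cdot)^{(d-m-1)/2}$, with a normalization polynomial in $d$. So one such tuple passes the Gram test with probability at most
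$$(\det\Gamma/\det\Gamma_{S^c})^{d/2}\exp\big(O(\delta d)+o(d)\big),$$
where $\Gamma_{S^c}$ is the principal submatrix. Multiplying by the number of tuples and the chance of matching labels, the expected number of false matches is at most
$$\Big(\frac{\det(I+\Sigma\Lambda)}{\det(I+\Sigma\Lambda_{-S})}\Big)^{d/2}\,2^{-d\sum_{c\in S}(b_c+\varepsilon)}\exp\big(O(\delta d)+o(d)\big).$$
For small $\delta$, this tends to zero.

The receiver thus recovers all the $y_c$ and applies the linear estimator of (2). Its error tends to $w^T(\Sigma^{-1}+\Lambda)^{-1}w$, uniformly over the inputs. Finally, let $\varepsilon\to0$ slowly with $d$. ∎

## D. The Optimal Receiver

*Proof of Theorem 3.1.*

*The greatest minimizer.* We use the lattice argument of Topkis (1978). Let $K\prec\Sigma$, $\Lambda'\in\mathcal M(K)$ and $\Lambda\in\mathcal M(\Sigma)$. We claim that $\Lambda'\succeq\Lambda$.

The derivative of $\ln\det(I+K\Lambda)$ in $\lambda_c$ is $((K^{-1}+\Lambda)^{-1})_{cc}$. It is nonincreasing in $\Lambda$, and strictly smaller at $K$ than at $\Sigma$. If $\Lambda'\not\succeq\Lambda$, then
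$$\Phi_K(\Lambda\vee\Lambda')-\Phi_K(\Lambda')<\Phi_\Sigma(\Lambda)-\Phi_\Sigma(\Lambda\wedge\Lambda')\le0,$$
because both differences involve the same increment and the same $W_c$ terms. This contradicts $\Lambda'\in\mathcal M(K)$.

As $K\to\Sigma$ with $K\prec\Sigma$, every limit point of $\mathcal M(K)$ lies in $\mathcal M(\Sigma)$ and dominates it. So $\Lambda^*$ exists and is the only such limit point. The lower bound now follows from (15).

*Auxiliary bits.* With $O(\varepsilon d)$ bits, sender $c$ can deliver $\sqrt{\varepsilon d}\,\bar x_c$ plus standard Gaussian noise, up to total variation error $o(1)$. It scans $\lceil\exp(\varepsilon d)\rceil$ shared standard Gaussian vectors. It accepts each with probability equal to its likelihood ratio times $\exp(-3\varepsilon d/4)$, capped at $1$, and sends the first accepted index. This works because the log-likelihood ratio is $\mathcal N(\varepsilon d/2,\varepsilon d)$ under the target law.

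Each sender delivers two independent observations of this kind, at precision $2\varepsilon$.

*Reduction to Gaussian inputs.* Fix $\tau>0$, small relative to $\varepsilon$. The receiver draws a uniform orthogonal $O$. Let $X^0=\sqrt d\,O\bar x$, and consider
$$X=\sqrt{1-\tau}\,X^0+\sqrt\tau\,N',\qquad Y=\sqrt{\varepsilon'}\,X^0+N,$$
with independent standard Gaussian $N,N'$ and $\varepsilon'\in[\varepsilon,2\varepsilon]$. The receiver obtains $Y$ by rotating and degrading the first observations.

For each $c$, it also draws an angle $\alpha_c$ distributed as the angle between $X_c^0$ and $X_c$. This law does not depend on the input. Let $U_c$ rotate by $\alpha_c$ in each plane of a uniformly random orthogonal decomposition of $\mathbb R^d$ into planes. Then $U_c\bar X_c^0$ has the conditional law of $\bar X_c$, so we may couple them to be equal.

Put $R_c'=R_cO^TU_c^T$. These matrices are independent, uniform, and independent of $(X,Y)$. They satisfy $R_c'\bar X_c=R_c\bar x_c$. The actual messages are therefore also messages for the input $X$ under the rotations $R'$.

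Take a $d^{-1/2}$-net of the allowed Gram matrices; it has polynomial size. Let $\Sigma'$ be the net point nearest to $\bar x^T\bar x$. We compare with the model in which $X^0$ is replaced by $G\Sigma'^{1/2}$. The coupling
$$X^0=\sqrt d\,G(G^TG)^{-1/2}(\bar x^T\bar x)^{1/2}$$
has $\mathbb E\|X^0-G\Sigma'^{1/2}\|_F^2=O(1)$, because
$$\mathbb E\|(G^TG)^{1/2}-\sqrt d\,I\|_F^2\le\mathbb E\|G^TG-dI\|_F^2/d=n(n+1).$$
By convexity of relative entropy, the true law of $(X,Y)$ has relative entropy $O(1)$ with respect to its law in the Gaussian model. So events of probability $o(1)$ in the Gaussian model also have true probability $o(1)$.

*Estimation.* The Gaussian model is that of Appendix B, with total covariance $(1-\tau)\Sigma'+\tau I$ and
$$K=(1-\tau)(\Sigma'^{-1}+\varepsilon'I)^{-1}+\tau I.$$
By Lemma B.3(1), the receiver can choose $\varepsilon'$ for each net point so that $\mathbb E\|\mathrm{Cov}\|_F^2=O(d)$.

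Take any sequence of inputs, and any subsequence on which these parameters converge. For small $\tau$, the limit satisfies $K\prec\Sigma$, so all its minimizers dominate $\Lambda^*$. Theorem B.1(2) gives
$$w^TC_dw\le w^T(\Sigma^{-1}+\Lambda^*)^{-1}w+o(1)$$
in the Gaussian model, and hence in the true one. The estimate $O^T\widehat Xw/\sqrt d$, projected onto the ball of radius $\|w\|_1$, therefore has error at most this bound plus $O(\sqrt\tau)$.

*Selection.* The receiver computes this estimate for every net point. The second observations give it $\bar xw$ plus Gaussian noise of variance $O(1/(\varepsilon d))$ per coordinate. It outputs the candidate nearest to this vector. Since there are polynomially many bounded candidates, a Gaussian union bound shows that this adds only $o(1)$ to the error of the best one.

Letting $\varepsilon$ and $\tau$ tend to zero slowly with $d$ completes the proof. ∎

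## E. EDEN's Profile

*Proof of Corollary 4.1.* Include the masks and the loss pattern in $Q$, and condition on $Q$. EDEN's message $M$ records the intervals containing the delivered coordinates of $\sqrt d\,\bar X$. Let $\widetilde M$ record those of $X$.

Since $\|X\|/\sqrt d\to1$, the two differ in $o(d)$ coordinates in expectation. Fano's inequality gives $H(M\mid\widetilde M)+H(\widetilde M\mid M)=o(d)$. Both $-\ln\Pr(M\mid V)$ and $-\ln\Pr(\widetilde M\mid V)$ are at most $-\ln\Pr(M,\widetilde M\mid V)$, with expected gaps $o(d)$. So they differ by $o(d)$ in $L^1$. The second is a sum of independent terms, and the law of large numbers gives stability with the stated profile.

The probability $q(\mu,k)$ that $\mu+\sqrt k\,z$ lies in a given interval solves $\partial_kq=\frac12\partial_\mu^2q$. Differentiating with $\mu\sim\mathcal N(0,1-k)$ gives
$$f'(k)=\sum_jp_j\,\mathbb E\sum_{I\in\mathcal I_j}\frac{(\partial_\mu q_I)^2}{q_I}=\frac{\rho(k)}k=\frac1{k+\nu(k)}.$$
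Comparing with (7) shows that $\Lambda(k)=1/\nu(k)$. So $\nu$ is nondecreasing, by Lemma B.6.

Now hold the other entries of $\Lambda^*$ fixed. As a function of $\lambda_c$, the objective $\Phi_\Sigma$ equals $\ln(1+\lambda_ck_c)+W_c(\lambda_c)$ plus a constant. This expression is at least $f_c(k_c)$, with equality exactly when $k_c$ maximizes $f_c(k)-\ln(1+\lambda_ck)$. By (12), the greatest such $\lambda_c$ is $1/\nu_c(k_c)$. ∎
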